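# On the Polarization and Soft Decoding of Reed–Solomon Codes over Prime Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step of the $q\times q$ Reed–Solomon polarization kernel is studied for a prime $q$. This step is known to polarize the erasure channel almost completely. Here it is shown to polarize every $q$-ary memoryless channel, always in the same order: in $q$-ary units, the synthetic capacities differ from an ideal step profile by $O(\ln\ln q/\ln q)$ on average. Moreover, for fixed $\delta>0$ and large prime $q$, the ordinary full-length Reed–Solomon code of any rate in $[\delta,I(W)-\delta]$ can be list decoded over any channel $W$ of symmetric capacity $I(W)$. The error probability vanishes, and the list size and complexity are at most $\exp(q^{1-\delta/3})$. Decoding is unique if all pairwise Bhattacharyya parameters are at most $1-q^{-\delta/4}$. The polarization statement fails over fields of square order.

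**Index Terms:** polar codes, non-binary channels, Reed–Solomon codes, soft-decision decoding, list recovery.

## I. Introduction

Channel polarization [1] extends to all prime alphabet sizes $q$ [2]. Its speed depends on how much the entropy of independent symbols grows when they are combined. If two channels have capacities $G_1,G_2$ in $q$-ary units, their outputs carry information at least $\max(G_1+G_2-1,0)$ about the sum of the inputs. A perfect polarization step would meet this bound. Goldin and Burshtein [3] showed that it is approached as $G_1,G_2\to1$. They computed the worst case numerically for $q=3$, deduced a blocklength bound, and asked what happens for other primes.

For large primes the sum of two symbols is far from perfect. If the noise is uniform on an interval, one step changes the capacity by at most $\log_q2$ (cf. [4, Remark 1]). A natural alternative is the $q\times q$ Reed–Solomon (RS) kernel of Mori and Tanaka [5], which is Arıkan's kernel for $q=2$. Pfister and Urbanke [6] showed that it is nearly perfect on the erasure channel. Their analysis needs only the MDS property, which does not determine the performance on general channels. The near-optimal polar codes of [7] for general binary symmetric-output channels use kernels selected according to the channel.

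The missing ingredient is a bound for RS codes under general noise. Suppose, for example, that each channel output leaves $\sqrt q$ equally likely inputs. The capacity is $1/2$, but the algebraic decoders of [8], [9] are guaranteed only up to rate about $q^{-1/2}$.

We prove three results, all for prime $q$.

1. A worst-case bound on the number of likely RS codewords, with an algorithm that lists them (Theorem 1). For full-length codes it gives subexponential list recovery up to capacity from input lists of size $q^\theta$, for every fixed $\theta\in(0,1)$. At rate $1/2$ it is tight up to a constant factor in the exponent.
2. One step of the RS kernel is perfect up to $O(\ln\ln q/\ln q)$ per symbol, for arbitrary independent channels (Theorem 2).
3. Full-length RS codes, with no randomization, reach every rate in $[\delta,I(W)-\delta]$ on every channel, for fixed $\delta$ and large $q$, under subexponential-time list decoding. Decoding is unique when no two inputs are nearly indistinguishable (Theorem 3).

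Gaps to capacity are measured in units of $\ln q$, and $q$ tends to infinity. We do not obtain a scaling exponent for a fixed alphabet.

The proof uses interpolation with hidden derivatives. This method is due to Brakensiek, Chen, Putterman, Zhang and Zheng [10], who used it to list decode RS codes over prime fields from Hamming errors up to capacity; see also [11], [12]. The local constraints and the counting by simplex volumes are taken from [10]. Solving the resulting differential equation follows Kopparty [13].

Two choices lead from there to the Shannon limit. First, the number of derivatives is nearly $q$, whereas it is constant in [10]. Second, the multiplicities are proportional to the *logarithms* of the posterior probabilities, whereas in [9] they are proportional to the probabilities. The degree condition of the decoder then becomes a threshold on the information density.

## II. Preliminaries

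### A. General definitions

Except in Proposition 2, $q$ is prime. Entropy and mutual information are taken to base $q$, and $\ln^+u=\max(\ln u,0)$.

A channel $W(y\mid x)$ has input alphabet $\mathbb F_q$ and a finite output alphabet, every letter of which can occur. Its symmetric capacity $I(W)\in[0,1]$ is the mutual information under a uniform input. Define
$$Z(W)=\max_{x\ne x'}\sum_y\sqrt{W(y\mid x)W(y\mid x')}.$$

Let $\mathcal P_k$ be the set of polynomials in $\mathbb F_q[z]$ of degree less than $k$. For distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$ and $1\le k\le n$, the RS code consists of the words $(f(\alpha_i))_{i=1}^n$ with $f\in\mathcal P_k$. Its rate is $R=k/n$. It has *full length* if $n=q$.

Given probability vectors $v_1,\dots,v_n$ on $\mathbb F_q$ and an integer $d\ge1$, the *score* of $f$ is
$$S(f)=\frac1n\sum_{i=1}^n\ln^+\big(d\,v_i(f(\alpha_i))\big).\tag{1}$$
Each summand lies in $[0,\ln d]$. In complexity statements, field operations and real operations have unit cost.

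To define the RS kernel, take $n=q$ and independent uniform symbols $U_0,\dots,U_{q-1}$. Put $f(z)=\sum_jU_jz^j$ and send $X_i=f(\alpha_i)$ over independent channels $W_i$. Let $\mathbf Y$ be the vector of outputs, and set
$$G=\frac1q\sum_iI(W_i),\qquad I_j=I\big(U_j;\mathbf Y,U_{j+1}^{q-1}\big).$$
The numbers $I_j$ are the capacities of the synthetic channels. The $X_i$ are independent and uniform, so the chain rule gives
$$\sum_{j=0}^{q-1}I_j=qG,\qquad \sum_{j<k}(1-I_j)=H\big(f\mid\mathbf Y,U_k^{q-1}\big).\tag{2}$$

### B. Known results used below

The Hasse derivatives $f^{[j]}$ are defined by $f(z+T)=\sum_jf^{[j]}(z)T^j$. Putting $T=z-\alpha$ and expanding $f(\alpha)=f(z-T)$ gives
$$f(z)=f(\alpha)-\sum_{j=1}^d(-T)^jf^{[j]}(z)+T^{d+1}\eta(z)\tag{3}$$
for some polynomial $\eta$.

For $Q\in\mathbb F_q[z,\xi_0,\dots,\xi_d]$, write
$$Q[f]=Q\big(z,f,f^{[1]},\dots,f^{[d]}\big).$$
The *weighted degree* of $Q$ assigns weight $1$ to $z$ and weight $k$ to each $\xi_j$. It bounds $\deg Q[f]$ for $f\in\mathcal P_k$.

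We use Hoeffding's lemma [14]: if $V\in[0,b]$, then $\mathbb E\,e^{\lambda(V-\mathbb EV)}\le e^{\lambda^2b^2/8}$ for every real $\lambda$.

We also use the Loomis–Whitney inequality for a product probability measure $P$ [15]. Partition the coordinates into $t\ge2$ blocks. For an event $A$, let $A_s$ be the set of words that agree outside block $s$ with some word of $A$. Then
$$P(A)^{t-1}\le\prod_{s=1}^tP(A_s).\tag{4}$$

## III. Analysis and Main Results

### A. The number of likely codewords

Fix $d\ge1$, and put $w=d(d+1)$ and $V=(dw)^d/(d!)^2$. For $c=(c_1,\dots,c_d)$, let $|c|=\sum_jc_j$ and $\omega(c)=\sum_jjc_j$. Define
$$\mathcal C=\big\{c\in\mathbb Z_{\ge0}^d:\ \omega(c)\le dw,\ \ |c|\le w(\ln d+3)\big\}.$$

**Lemma 1.** *We have $|\mathcal C|\ge0.58\,V$. For every $s\ge0$, at most $\sqrt e\,Ve^{s/w}$ vectors $c\in\mathbb Z_{\ge0}^d$ satisfy $\omega(c)\le dw+s$.*

The proof is in Appendix A. The next lemma shows that a multiplicity $m$ has cost $e^{m/w}$. This exponential cost is the reason for choosing logarithmic multiplicities.

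**Lemma 2.** *Let $1\le d<k$, and let the integers $m_{i,x}\ge0$, for $1\le i\le n$ and $x\in\mathbb F_q$, satisfy*
$$\sum_{(i,x):\,m_{i,x}>0}e^{m_{i,x}/w}\le\frac{kd}3.\tag{5}$$
*Put $K=kw(\ln d+5)$. With $q^{O(d)}$ operations one can find a nonzero $Q$, of weighted degree less than $K$, such that $Q[f]=0$ whenever $f\in\mathcal P_k$ and $\sum_im_{i,f(\alpha_i)}\ge K$.*

*Proof.* Let $Q$ be an unknown linear combination of the monomials
$$z^a\xi_0^b\,\xi_1^{c_1}\cdots\xi_d^{c_d},\qquad 0\le a<kw,\quad0\le b<w,\quad c\in\mathcal C.$$
They have weighted degree less than $K$. By Lemma 1, there are at least $0.58\,Vkw^2$ of them.

For each pair $(i,x)$ with $m=m_{i,x}>0$, require that
$$Q\Big(\alpha_i+T,\ x-\sum_{j=1}^d(-T)^j\xi_j+T^{d+1}\eta,\ \xi_1,\dots,\xi_d\Big)\equiv0\pmod{T^m}\tag{6}$$
in $\mathbb F_q[T,\eta,\xi_1,\dots,\xi_d]$. These are homogeneous linear equations in the coefficients of $Q$.

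We count them. In the substitution for $\xi_0$, every new factor $\xi_j$ comes with $T^j$, and every factor $\eta$ comes with $T^{d+1}$. Hence each monomial on the left of (6) has the form
$$T^{s+(d+1)l}\,\eta^l\,\xi_1^{c'_1}\cdots\xi_d^{c'_d},\qquad s,l\ge0,\quad\omega(c')\le dw+s.$$
Only monomials with $s+(d+1)l<m$ give equations. By Lemma 1, their number is at most
$$\sqrt e\,V\sum_{l\ge0}\ \sum_{0\le s<m-(d+1)l}e^{s/w}\ \le\ \sqrt e\,Vwe^{m/w}\sum_{l\ge0}e^{-l/d}\ \le\ \sqrt e\,V\,\frac{w^2}d\,e^{m/w}.$$
The first inequality bounds the inner sum by an integral and uses $(d+1)/w=1/d$. The second uses $\sum_le^{-l/d}\le d+1=w/d$.

By (5), the total number of equations is at most $(\sqrt e/3)Vkw^2<0.55\,Vkw^2$. A nonzero solution therefore exists. All polynomials involved have $O(d)$ variables and degree $q^{O(1)}$, so the system can be formed and solved with $q^{O(d)}$ operations.

Finally, (3) and (6) show that $Q[f]$ vanishes at $\alpha_i$ to order at least $m_{i,f(\alpha_i)}$. Its degree is less than $K$, so it is zero when these orders sum to at least $K$. ∎

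The degrees of $Q$ in the $\xi_j$ may exceed $q$. The form of the root-finding theorem of [13] that is used in [10] excludes this case, so we prove the following version in Appendix B. This is the step that needs $q$ to be prime.

**Lemma 3.** *Let $1\le d<k\le q$, and let $Q\ne0$ have weighted degree less than $q^5$. Then $Q[f]=0$ has at most $q^{25d}$ solutions $f\in\mathcal P_k$, and they can be found with $q^{O(d)}$ operations.*

**Theorem 1.** *Consider an RS code of rate $R$ over a prime field, with any evaluation points. For any probability vectors $v_1,\dots,v_n$ and any integer $d\ge1$, at most $q^{25d}$ polynomials $f\in\mathcal P_k$ satisfy*
$$S(f)\ge R\ln d+\ln\frac1R+7.\tag{7}$$
*They can be listed with $q^{O(d)}$ operations.*

*Proof.* If $d\ge k$, enumerate $\mathcal P_k$. Otherwise set
$$m_{i,x}=\Big\lfloor w\ln^+\frac{Rd\,v_i(x)}3\Big\rfloor.$$
If $m_{i,x}>0$, then $e^{m_{i,x}/w}\le Rd\,v_i(x)/3$. Summing over $i$ and $x$ gives (5).

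Since $w\ge2$, we also have
$$\frac{m_{i,x}}w\ge\ln^+\big(d\,v_i(x)\big)-\ln\frac3R-\frac12.$$
As $7-\ln3-\frac12>5$, condition (7) implies
$$\sum_im_{i,f(\alpha_i)}\ge nw(R\ln d+5)\ge K.$$
Thus $Q[f]=0$ for the polynomial $Q$ of Lemma 2.

Because $d\le q-1$, we have $K\le q\cdot q(q-1)\cdot(q+3)\le q^5$. Apply Lemma 3, and discard the solutions that violate (7). ∎

**Corollary 1.** *Let $A_1,\dots,A_n\subseteq\mathbb F_q$ be nonempty sets of size at most $\ell$, and let $R<a\le1$. The number of $f\in\mathcal P_k$ with $f(\alpha_i)\in A_i$ for at least $an$ indices is at most $q^{25d}$, where*
$$d=\Big\lceil\big(e^7\ell^a/R\big)^{1/(a-R)}\Big\rceil.$$

*Proof.* Let $v_i$ be uniform on $A_i$. Every such $f$ has $S(f)\ge a\ln(d/\ell)$, which implies (7). ∎

Take $n=q$ and $\ell=\lceil q^\theta\rceil$, with fixed $a$ and $\theta\in(0,1)$. At any fixed rate $R<a(1-\theta)$, the output list has size $\exp(q^{1-\Omega(1)})$. This range of rates is optimal. For $R>a(1-\theta)$ and random sets $A_i$ of size $\ell$, the expected list size is at least $q^k(\ell/q)^{\lceil aq\rceil}=q^{\Omega(q)}$.

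The dependence on $d$ in Theorem 1 cannot be improved in general.

**Proposition 1.** *Let $q$ be an odd prime, $n=q$ and $k=(q+1)/2$. Let $M(h)$ be the maximum, over $v_1,\dots,v_q$, of the number of $f\in\mathcal P_k$ with*
$$\frac1q\sum_i\ln\frac1{v_i(f(\alpha_i))}\le h.$$
*For fixed $\epsilon>0$ and $2\le h\le(\frac12-\epsilon)\ln q$, we have $\log_qM(h)=\Theta(e^{2h})$, with constants that depend only on $\epsilon$.*

The proof is in Appendix C.

### B. Polarization in one step

From now on $n=q$, and $v_i$ is the posterior of the $i$th input:
$$v_i(x)=\frac{W_i(Y_i\mid x)}{\sum_{x'}W_i(Y_i\mid x')}.$$

**Lemma 4.** *Let $d\le q$, and let the transmitted polynomial $f$ be uniform on $\mathcal P_\kappa$, where $1\le\kappa\le q$. For every $u>0$,*
$$P\Big(S(f)\le G\ln q-\ln\frac qd-u\Big)\le\exp\Big(-\frac{2\kappa u^2}{\ln^2q}\Big).$$

*Proof.* Each $X_i$ is uniform, so $\mathbb E[-\ln v_i(X_i)]=(1-I(W_i))\ln q$. Since $\ln^+\ge\ln$, this gives $\mathbb ES(f)\ge G\ln q-\ln(q/d)$.

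Any $\kappa$ of the pairs $(X_i,Y_i)$ are independent. The score is the average, over all sets of $\kappa$ positions, of the mean of the summands of (1) on that set. These summands lie in $[0,\ln q]$. Jensen's inequality and Hoeffding's lemma therefore give
$$\mathbb E\,e^{-\lambda(S(f)-\mathbb ES(f))}\le\exp\Big(\frac{\lambda^2\ln^2q}{8\kappa}\Big).$$
Apply Markov's inequality with $\lambda=4\kappa u/\ln^2q$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for every prime $q$ and all channels $W_1,\dots,W_q$,*
$$\frac1q\Big[\sum_{j<qG}(1-I_j)+\sum_{j\ge qG}I_j\Big]\le\epsilon_q:=\frac{4\ln\ln q+C}{\ln q}.\tag{8}$$

*Proof.* By increasing $C$ we may assume that $q$ is large. Put
$$d=\Big\lceil\frac q{\ln q}\Big\rceil,\qquad\gamma=\frac{2\ln\ln q+8}{\ln q},\qquad k=\lfloor q(G-\gamma)\rfloor.$$

Suppose first that $k\ge q/\ln q$. Then $\ln(1/R)\le\ln\ln q$, so the right side of (7) is at most $G\ln q-\ln\ln q-1$. By Lemma 4 with $\kappa=q$ and $u=1$, the transmitted polynomial fails (7) with probability at most $\exp(-2q/\ln^2q)$.

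Given $U_k^{q-1}$, write $f=f_0+f_1$, where $f_1$ is known and $f_0\in\mathcal P_k$. Apply Theorem 1 to the shifted vectors $x\mapsto v_i(x+f_1(\alpha_i))$. Outside the failure event, $f$ lies in a list of size at most $q^{25d}$ determined by $(\mathbf Y,U_k^{q-1})$. Conditioning on whether this event occurs, and using (2), we get
$$\sum_{j<k}(1-I_j)\le1+25d+q\,e^{-2q/\ln^2q}=O\Big(\frac q{\ln q}\Big).\tag{9}$$

If $k<q/\ln q$, redefine $k=0$, so that (9) is trivial. In both cases,
$$0\le\lceil qG\rceil-k\le q\gamma+\frac q{\ln q}+2.$$
Hence the first sum in (8), which we call $\Sigma$, is at most $q\gamma+O(q/\ln q)$. By (2), the second sum equals $qG-\lceil qG\rceil+\Sigma$, which is at most $\Sigma$. ∎

Thus the partition into good and bad indices depends on the channels only through $G$, apart from a vanishing fraction of indices. Combining (2) and (8) gives, for every $k$,
$$0\le I\big(U_k^{q-1};\mathbf Y\big)-\max\Big(\sum_iI(W_i)-k,\ 0\Big)\le q\epsilon_q.\tag{10}$$
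For $q=2$ and $k=1$, the subtracted term is the ideal value $\max(G_1+G_2-1,0)$ from the Introduction.

The underlying problem in [3] is to minimize the entropy of a sum of independent symbols. Its counterpart for the RS kernel has the following asymptotic solution.

**Corollary 2.** *Let $N_1,\dots,N_q$ be independent random variables in the prime field $\mathbb F_q$, and let $1\le r<q$. Then*
$$H\Big(\sum_iN_i,\ \sum_i\alpha_iN_i,\ \dots,\ \sum_i\alpha_i^{r-1}N_i\Big)\ge\min\Big(r,\ \sum_iH(N_i)\Big)-q\epsilon_q.$$

*Proof.* Take $Y_i=X_i+N_i$. Then $I(W_i)=1-H(N_i)$, and $\mathbf Y$ is independent of the noise. For $0\le s\le q-2$, we have $\sum_i\alpha_i^sX_i=-U_{q-1-s}$. The left side therefore equals
$$H\big(U_{q-r}^{q-1}\mid\mathbf Y\big)=r-I\big(U_{q-r}^{q-1};\mathbf Y\big).$$
Apply (10) with $k=q-r$. ∎

The minimum on the right is also an upper bound, valid for every map into $\mathbb F_q^r$.

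The MDS property alone does not imply Theorem 2. The obstruction is the subfield phenomenon of Guruswami and Rudra [16].

**Proposition 2.** *Let $q=r^2$ for a prime power $r$, and let the noise be additive and uniform on $\mathbb F_r$. Then the left side of (8) is at least $1/8-o(1)$ as $q\to\infty$.*

The proof is in Appendix D.

### C. Achieving the symmetric capacity

We now use the RS code itself, with no coset shift and no column multipliers. A passage from list decoding to unique decoding was obtained for the $q$-ary symmetric channel in [17]. For general channels we use (4).

**Theorem 3.** *For every $\delta>0$ there is $q_0$ such that the following holds for all primes $q\ge q_0$ and all $q$-ary channels $W$. Send a uniformly chosen word of the full-length RS code of rate*
$$\delta\le R\le I(W)-\delta$$
*over $W$.*

1. *A decoder using at most $\exp(q^{1-\delta/3})$ operations outputs a list of at most $\exp(q^{1-\delta/3})$ codewords. The list misses the transmitted word with probability at most $\exp(-\delta^3q/32)$.*
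2. *If also $Z(W)\le1-q^{-\delta/4}$, then choosing the most likely word of this list gives block error probability at most $\exp(-q^{1-\delta/3})$.*

*Proof.* Put
$$d=\lceil q^{1-\delta/2}\rceil,\qquad\tau_0=\Big(R+\frac\delta8\Big)\ln q,\qquad\tau_1=\Big(R+\frac{3\delta}8\Big)\ln q.$$
For large $q$, the right side of (7) is at most $\tau_0$. So for every received word, at most $q^{25d}$ codewords have score at least $\tau_0$.

The decoder lists the codewords of score at least $\tau_1$. By Theorem 1, its complexity and list size are $q^{O(d)}\le\exp(q^{1-\delta/3})$. We have
$$I(W)\ln q-\ln(q/d)\ge(R+\delta/2)\ln q.$$
Lemma 4 with $\kappa=k\ge\delta q$ and $u=(\delta/8)\ln q$ now proves part 1.

For part 2, fix the transmitted polynomial $f$, and let $P$ be the product law of $\mathbf Y$ given $f$. For $g\in\mathcal P_k$ with $g\ne f$, define two sets of received words:
$$A_g=\{\mathbf y:\ S(g)\ge\tau_1,\ \ W^q(\mathbf y\mid g)\ge W^q(\mathbf y\mid f)\},$$
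$$B_g=\{\mathbf y:\ S(g)\ge\tau_0\}.$$
If $f$ is in the list and the decision is wrong, then some $A_g$ occurs.

The two codewords differ in more than $q-k\ge\delta q$ positions. The Bhattacharyya bound gives
$$P(A_g)\le Z(W)^{\delta q}.\tag{11}$$

Partition the positions into $t=\lceil8/\delta\rceil$ blocks, each of size at most $\lceil q/t\rceil\le\delta q/4$. Changing the outputs in one block changes $S(g)$ by at most $(\delta/4)\ln q=\tau_1-\tau_0$. Every word that agrees with a word of $A_g$ outside one block therefore lies in $B_g$. By (4),
$$P(A_g)^{1-1/t}\le P(B_g).\tag{12}$$

Each received word lies in at most $q^{25d}$ of the sets $B_g$. Combining this with (11) and (12) yields
$$\sum_{g\ne f}P(A_g)\le Z(W)^{\delta q/t}\sum_{g\ne f}P(B_g)\le\exp\Big(25d\ln q-\frac\delta t\,q^{1-\delta/4}\Big).$$
Average over $f$ and add the probability from part 1. For large $q$, the total is at most $\exp(-q^{1-\delta/3})$. ∎

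Part 2 needs some assumption on $W$. The channel $y=x^2$ has $I(W)\ge1-\log_q2$, yet it never distinguishes $f$ from $-f$.

The assumption can be exchanged for a vanishing loss of rate. Reveal to the decoder $26d$ uniformly random linear checks of the message. A wrong word in the list passes them with probability $q^{-26d}$. By averaging, every $W$ admits an affine subcode of codimension at most $26d=o(q)$ whose block error probability is at most $\exp(-\delta^3q/32)+q^{-d}$.

## IV. Future Research

We showed that over large prime fields the RS kernel polarizes every channel in one step, with an error of $O(\ln\ln q)$ bits per symbol out of $\log_2q$. On the erasure channel, the normalized error is $O(q^{-1/2})$. It remains open whether $\epsilon_q$ in (8) can be replaced by a negative power of $q$. This would be a main step toward extending the scaling exponent of [6] to all channels.

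Proposition 1 shows that listing all likely codewords takes superpolynomial time in the worst case. It does not exclude a polynomial-time decoder for typical channel outputs. We also do not know whether the dependence on $d$ in Theorem 1 is tight at rates other than $1/2$.

## Appendix: Supplementary Material

### A. Proof of Lemma 1

The simplex $\Delta(b)=\{u\in\mathbb R_{\ge0}^d:\omega(u)\le b\}$ has volume $b^d/(d!)^2$. The cubes $c+[0,1)^d$ with $\omega(c)\le dw+s$ are disjoint. They lie in $\Delta(dw+s+w/2)$, because $\sum_{j=1}^dj=w/2$. Their number is therefore at most
$$V\Big(1+\frac{s+w/2}{dw}\Big)^d\le\sqrt e\,Ve^{s/w}.$$

Now let $u$ be uniform on $\Delta(dw)$. The vector with entries $p_j=ju_j/(dw)$ is uniform on $\{p\ge0:\sum_jp_j\le1\}$. Its entries have mean $1/(d+1)$, variance $d/((d+1)^2(d+2))$, and negative covariances. Since $|u|=dw\sum_jp_j/j$, we obtain
$$\mathbb E|u|\le w(1+\ln d),\qquad\operatorname{Var}|u|\le w^2\pi^2/6.$$

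By Chebyshev's inequality, $|u|\le w(\ln d+3)$ with probability at least $1-\pi^2/24>0.58$. Rounding such a vector down gives an element of $\mathcal C$. The unit cubes based at $\mathcal C$ thus cover a set of volume at least $0.58\,V$. ∎

### B. Proof of Lemma 3

*Reduction to nonsingular solutions.* Start with $Q_0=Q$. As long as $Q_t$ involves some $\xi_j$, define a nonzero polynomial $Q_{t+1}$ as follows.

- If some $\partial Q_t/\partial\xi_j$ is nonzero, let $Q_{t+1}$ be one such derivative.
- Otherwise every exponent of every $\xi_j$ is divisible by $q$. We can then write $Q_t=\sum_{a=0}^{q-1}z^aP_a^{\,q}$ with $P_a\in\mathbb F_q[z,\xi_0,\dots,\xi_d]$. Let $Q_{t+1}$ be a nonzero $P_a$.

In the second case, $Q_t[f]=0$ implies $Q_{t+1}[f]=0$. Indeed, each $P_a[f]^q$ is a polynomial in $z^q$, so terms with different $a$ cannot cancel.

The weighted degree never increases, and the total degree in the $\xi_j$ strictly decreases. After fewer than $q^5/k$ steps we reach a nonzero polynomial in $z$ alone, which has no solutions.

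Hence for every solution $f$ there is an index $t$ with $Q_t[f]=0$ and $Q_{t+1}[f]\ne0$. Step $t$ must be of the first kind. Put $P=Q_t$ and $\sigma_i=(\partial P/\partial\xi_i)[f]$. The $\sigma_i$ are not all zero, so let $j$ be the largest index with $\sigma_j\ne0$. Since $\deg\sigma_j<q^5$, there is $\beta\in\mathbb F_{q^5}$ with $\sigma_j(\beta)\ne0$.

*Lifting.* Put $T=z-\beta$ and write $f=\sum_sf_sT^s$. We claim that the data $(t,j,\beta,f_0,\dots,f_{2d})$ determine $f$.

Let $2d<s<k$, and suppose that $f_0,\dots,f_{s-1}$ are known. For a trial value $c\in\mathbb F_{q^5}$, set
$$g=\sum_{i<s}f_iT^i+cT^s,\qquad h=g-f.$$
For $0\le i\le d$,
$$h^{[i]}\equiv\binom si(c-f_s)T^{s-i}\pmod{T^{s-i+1}}.$$

Expand $P[g]=P[f+h]$ in the quantities $h^{[i]}$. The constant term is $P[f]=0$. The terms of degree at least two are divisible by $T^{2(s-d)}$, and hence by $T^{s+1}$. The linear part is $\sum_{i\le j}\sigma_ih^{[i]}$. Therefore
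$$P[g]\equiv\sigma_j(\beta)\binom sj(c-f_s)T^{s-j}\pmod{T^{s-j+1}}.$$
Since $j\le s<q$ and $q$ is prime, $\binom sj\ne0$ in $\mathbb F_q$. So $f_s$ is the unique value of $c$ for which $T^{s-j+1}$ divides $P[g]$. This proves the claim.

As $d+1\le k$, the number of possible data is at most
$$\frac{q^5}k\,(d+1)\,q^5\,q^{5(2d+1)}\le q^{10d+15}\le q^{25d}.$$
To find the solutions, enumerate the data and perform the lifting. Abandon a candidate if at some step the admissible value of $c$ is missing or not unique. Keep the results that lie in $\mathcal P_k$ and satisfy $Q[f]=0$. This takes $q^{O(d)}$ operations. ∎

### C. Proof of Proposition 1

For the upper bound, take $d=\lceil e^{2h+16}\rceil$. If $d>q$, then $M(h)\le q^{25d}$ trivially. Otherwise $R\ln d\le\frac12\ln d+0.2$ and $\ln(1/R)\le\ln2$. Every polynomial being counted has
$$S(f)\ge\ln d-h\ge\tfrac12\ln d+8,$$
so it satisfies (7). Again $M(h)\le q^{25d}$.

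For the lower bound we use sums of shifted powers, an idea applied to subfields in [16]. Let $s=\lfloor e^{2h-4}\rfloor$, so that $1\le s\le q^{1-2\epsilon}/4$. For each $A\subset\mathbb F_q$ of size $s$, define
$$f_A(z)=\sum_{a\in A}(z-a)^{(q-1)/2}\in\mathcal P_k.$$
Any $k$ of these shifted powers are linearly independent, by the Vandermonde determinant. Since $2s\le k$, the polynomials $f_A$ are distinct. Their number is $\binom qs\ge q^{2\epsilon s}$.

Let $\chi$ be the Legendre symbol. Then $f_A(\alpha)$ is the residue of the integer $F_A(\alpha)=\sum_{a\in A}\chi(\alpha-a)$. The sum $\sum_\alpha\chi(\alpha-a)\chi(\alpha-b)$ equals $q-1$ if $a=b$, and $-1$ otherwise. Hence $\sum_\alpha F_A(\alpha)^2\le sq$.

Consider the distribution on $\mathbb Z$ proportional to $e^{-u^2/(2s)}$. Its normalizing constant is at most $1+\sqrt{2\pi s}$. Let every $v_i$ be its reduction modulo $q$. Then
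$$\frac1q\sum_i\ln\frac1{v_i(f_A(\alpha_i))}\le\frac12+\ln\big(1+\sqrt{2\pi s}\big)\le\frac12\ln s+2\le h.$$
Thus $\log_qM(h)\ge2\epsilon\lfloor e^{2h-4}\rfloor$. ∎

### D. Proof of Proposition 2

Here $G=1/2$. Put $k=\lceil q/2\rceil$ and $m=\lfloor k/r\rfloor$. Given $(\mathbf Y,U_k^{q-1})$, the polynomial $f$ is uniform on a coset of
$$\mathcal L=\{g\in\mathcal P_k:\ g(\mathbb F_q)\subseteq\mathbb F_r\}.$$

Consider the polynomials $g(z)=\sum_{0\le a,b<m}c_{ab}z^{a+br}$ with $c_{ba}=c_{ab}^{\,r}$. Their degrees are at most $(m-1)(r+1)<k$. They satisfy $g(\alpha)^r=g(\alpha)$ for every $\alpha\in\mathbb F_q$, so they belong to $\mathcal L$. There are $r^{m^2}$ of them.

By (2), the first sum in (8) equals $\log_q|\mathcal L|$, which is at least $m^2/2=(1/8-o(1))\,q$. ∎
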